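\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\title{Extra Width Can Hide the Scene:\\
The Exact Wide Limit of Gaussian-Constrained JEPAs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
LeJEPA recovers an \(N\)-dimensional Gaussian scene up to rotation when its
embedding has exactly \(N\) coordinates. Whether recovery extends to a width
\(M>N\) has been open. We answer this question and solve the population
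problem in the wide limit \(N\to\infty\), \(M/N\to\infty\). Let \(\rho\) be
the correlation between views. For all \(M>N\), every global optimum contains
the scene linearly if \(\rho\le1/2\), and none does if \(\rho>1/2\). Above
this threshold we compute the limiting optimal alignment explicitly. It is
attained by an encoder that uses independent observation noise to sample a
spherical spin glass whose ground state is the scene. All nearly optimal
encoders share one limiting Hermite spectrum. It occupies one degree or two
adjacent degrees, excludes degree one, and moves to infinity as
\(\rho\to1\). After any fixed amount of Gaussian readout noise, even the
Bayes decoder of an optimal embedding explains a vanishing fraction of the
scene variance. Lipschitz probes fail without any readout noise.
\end{abstract}

\section{Introduction}
A learner chooses the width of its embedding without knowing the dimension of
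the world. A generous width looks harmless, because the encoder can copy the
scene into some coordinates and leave the rest to observation noise. A
Gaussian constraint, however, ties the coordinates together. It requires them
to be independent, so the spare coordinates can agree across views only if
the copy of the scene is degraded.

Klindt, LeCun, and Balestriero proved that LeJEPA identifies a Gaussian world
when the embedding and the scene have equal dimension \cite{klindt}. They
examine other widths experimentally. The extension of their theorem to wider
embeddings is recorded as open in \cite[\S10.37.6]{senge}, which gives a
lower bound on the loss in that regime.

Our starting point is an observation of Xu \cite{xu}. Independently resampled
variation is a resource for fitting a Gaussian marginal, and its effect on
global optima can be certified by setting a bound for a whole class against
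one encoder that uses it. Xu does this to exclude scene-only encoders of
finitely many scenes. We bound the class of \emph{all} encoders of a Gaussian
scene, and we design a use of the variation that meets the bound. This gives
three conclusions.

\noindent\textbf{A threshold for linear recovery.}
For every pair of dimensions \(M>N\), linear identifiability holds exactly
when the view correlation is at most \(1/2\).

\noindent\textbf{The exact wide optimum.}
Our main theorem gives the limiting optimal alignment and the limiting
Hermite spectrum of every nearly optimal encoder. The threshold \(1/2\) is
the first of infinitely many transitions.

\noindent\textbf{Loss of the scene at readout.}
Above the threshold, wide optima leave asymptotically none of the scene
variance accessible to a decoder with noisy inputs, or to a probe of bounded
sensitivity.

\section{Related work}
\subsection{Views, width, and identifiability}
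LeJEPA combines alignment with a penalty for departures from a standard
Gaussian \cite{lejepa}. The identifiability theorem of \cite{klindt} replaces
the penalty by an exact constraint, and we study that formulation. Its proof
uses only the second moments of the output. Related spectral arguments give
cross-modal agreement under whitening \cite{goodviews}. Once \(M>N\), the
whitened optimum is no longer Gaussian, so these arguments no longer find the
optimum. Painsky and Tishby studied correlation under Gaussian marginal
constraints earlier, with separate encoders for the two views \cite{painsky}.

The best previous bound that we know for \(M>N\) is a loss of at least
\(M(1-\rho^2)^{N/M}\) \cite{senge}. We strengthen it for all \(M>N\) and
determine the loss up to \(o(N)\) in the wide limit. Second-order local
optimality under a Gaussian marginal constraint is analyzed for anisotropic
worlds in \cite[Appendix B.5]{aniso}. Our finite-dimensional comparator is a
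second variation of that kind.

\subsection{Gaussian marginals and Gaussian processes}
The largest correlation between a Gaussian process and an index of fixed law
is Fernique's functional. Liu studies it through product spaces \cite{liu},
as we do. We need its concavity in the covariance, which we obtain from the
Bochner argument for matrix-valued log-concavity of Raufi \cite{raufi} and
Cordero-Erausquelin \cite{ce}. We also use Mourtada's comparison theorem for
the Wills functional \cite{mourtada}. These tools are proved in the
appendices in the form we need. We make no priority claim for the auxiliary
Lemmas~\ref{lem:concave} and~\ref{lem:nuclear}.

The ground-state energy of spherical spin glasses was determined by Chen and
Sen \cite{chensen} and by Jagannath and Tobasco \cite{jt}. Mixtures of two
degrees are analyzed in \cite{az}. In that literature the mixture is given.
Here the learning objective selects it.

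\subsection{Optimal embeddings and their readout}
Xu separates what an embedding contains from what survives a noisy
observation \cite{xu}. Chen constructs objectives whose optima discard a task
factor in favor of a more persistent background \cite{tchen}. In our model
all scene coordinates are equally persistent, and there is room for all of
them. The obstruction is closer to disorder chaos, the instability of a
ground state under small changes of the Hamiltonian \cite{chaos,chensen}. Our
readout theorem covers every nearly optimal encoder, with no symmetry or
spin-glass structure assumed.

\section{Views and the Gaussian constraint}
\label{sec:setup}
Write \(\gamma_d=\mathcal N(0,I_d)\). The scenes \(Z,Z'\sim\gamma_N\) of a
positive pair are jointly Gaussian with \(\E ZZ'^\top=\rho I_N\), where
\(0<\rho<1\). The nuisances \(U,U'\) are uniform on \([0,1]\) and independent
of each other and of the scenes. Each observation determines its pair
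\((Z,U)\), so an encoder is a measurable map \(h\) with outputs
\(H=h(Z,U)\) and \(H'=h(Z',U')\). The population problem is
\begin{equation}
 \text{minimize }\ \mathcal L(h)=\E|H-H'|^2
 \quad\text{subject to }\ H\sim\gamma_M .
 \label{eq:problem}
\end{equation}
The model of \cite{klindt} has no nuisance. Appendix~\ref{app:variants} shows
that its infimum is the same, so our statements about nearly optimal encoders
apply to it unchanged. That appendix also treats soft penalties of large
weight.

Expand \(\E[H\mid Z]=\sum_{k\ge1}y_k(Z)\) by Hermite degree and put
\(W_k=\E|y_k(Z)|^2\). Mehler's formula gives
\begin{equation}
 \mathcal L(h)=2M-2A(h),\qquad A(h)=\E\ip H{H'}=\sum_{k\ge1}\rho^kW_k .
 \label{eq:A}
\end{equation}
We call \(A(h)\) the \emph{alignment}. Its maximum \(A^*_{N,M}\) is attained
(Appendix~\ref{app:variants}). The ratio \(W_1/N\) is the \(R^2\) of the best
linear probe for \(Z\).

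One inequality supplies all our upper bounds on alignment. For \(a\ge0\) and
\(b>0\) let
\[
 c(a,b)=\int_0^1\frac{dq}{b+aq}=\frac1a\log\Bigl(1+\frac ab\Bigr),
 \qquad c(0,b)=\frac1b .
\]
Let \(\KL(H)\) be the relative entropy of the law of \(H\) with respect to
\(\gamma_M\).

\begin{proposition}[A bound for the whole class]
\label{prop:master}
Let \(Z\sim\gamma_N\) and \(H\in\R^M\) have any joint law with
\(\KL(H)<\infty\). For \(a,b>0\) and \(F\) in the Gaussian Sobolev space
\(W^{1,2}(\gamma_N;\R^M)\),
\begin{equation}
 2\E\ip H{F(Z)}\le a\,\E|F(Z)|^2+b\,\E\|\nabla F(Z)\|_{\rm F}^2
 +Nc(a,b)+\frac2a\KL(H).
 \label{eq:master}
\end{equation}
In particular, every feasible encoder of any width satisfies
\begin{equation}
 \sum_{k\ge1}\frac{W_k}{a+kb}\le Nc(a,b)\qquad(a\ge0,\ b>0).
 \label{eq:budget}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:master}. Call \((a,b)\) \emph{admissible}
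if \(a+kb\le\rho^{-k}\) for all \(k\ge1\). By \eqref{eq:A} and
\eqref{eq:budget}, each admissible pair certifies \(A^*_{N,M}\le Nc(a,b)\).

\section{Linear recovery survives exactly up to correlation one half}
A \emph{padded rotation} is an output \(H=Q(Z,Y)\), where \(Q\in O(M)\) and
\(Y\sim\gamma_{M-N}\) is independent of \(Z\). These are the only feasible
outputs from which a linear map recovers the scene. Indeed, \(Z=BH\) forces
\(BB^\top=I_N\), and the remaining orthogonal coordinates of \(H\) are then
independent of \(Z\). Every padded rotation has alignment \(\rho N\).

\begin{theorem}[Threshold at every width]
\label{thm:threshold}
Let \(1\le N<M\). If \(\rho\le1/2\), the global optima of \eqref{eq:problem}
are exactly the padded rotations. If \(\rho>1/2\), no padded rotation is a
global optimum.
\end{theorem}

\paragraph{Why the threshold is one half.}
At \(a=0\), inequality \eqref{eq:budget} reads \(\sum_kW_k/k\le N\). Giving
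up a unit of linear weight costs \(\rho\). It buys at most two units of
quadratic weight, which are worth \(2\rho^2\). A measure-preserving flow that
mixes one scene coordinate with one nuisance coordinate realizes this
exchange rate. Appendix~\ref{app:threshold} gives the proof.

\section{Wide optima climb a staircase of Hermite degrees}
\label{sec:wide}
Theorem~\ref{thm:threshold} does not say how far the optimum moves from a
padded rotation. To describe what replaces it, define
\[
 \bar k(r)=\frac{r^2}{(1+r)\log(1+r)-r},\qquad \bar k(0)=2 .
\]
This function increases continuously and strictly from \(2\) to \(\infty\) on
\([0,\infty)\). For each integer \(p\ge2\), let \(r_p\) solve
\(\bar k(r_p)=p\). Given \(\rho>1/2\), set \(T=1/(1-\rho)\) and define \(p\)
and \(r\) by
\begin{equation}
 r_p+p\le T<r_{p+1}+p+1,\qquad r=\max\{r_p,\ T-p-1\}.
 \label{eq:phase}
\end{equation}
Then \(p\le\bar k(r)<p+1\). Put \(\theta_p=p+1-\bar k(r)\),
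\(\theta_{p+1}=\bar k(r)-p\), and \(\theta_k=0\) for other \(k\). Finally set
\begin{equation}
 v(\rho)=(r+p)\rho^p\,\frac{\log(1+r)}r,\qquad
 w_k(\rho)=v(\rho)\,\frac{\theta_k\rho^{-2k}}{\sum_j\theta_j\rho^{-j}},
 \label{eq:value}
\end{equation}
where \(\log(1+r)/r=1\) at \(r=0\). Throughout, \(C_\rho\) is a constant
depending only on \(\rho\), which may change between lines.

\begin{theorem}[Exact wide limit]
\label{thm:wide}
Fix \(\rho>1/2\). Every feasible encoder, in any dimensions, has
\(A(h)\le Nv(\rho)\). Conversely, as \(N\to\infty\) and uniformly in
\(M\ge N\),
\begin{equation}
 A^*_{N,M}/N\ge v(\rho)-C_\rho\sqrt{N/M}-o(1).
 \label{eq:lower}
\end{equation}
Thus the minimum loss is \(2M-2Nv(\rho)+o(N)\) when \(N\to\infty\) and
\(M/N\to\infty\). Every sequence of feasible encoders with
\(A(h)/N\to v(\rho)\) satisfies
\[
 W_k/N\to w_k(\rho)\quad\text{for each }k\ge1 .
\]
\end{theorem}

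Table~\ref{tab:phases} lists the first phases. By \eqref{eq:phase}, every
degree \(p\ge2\) is the only surviving degree on an interval of correlations.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
View correlation \(\rho\) & Degrees with \(w_k>0\) & Limit of \(A^*_{N,M}/N\)\\
\midrule
\((0,\,1/2]\) & 1 & \(\rho\)\\
\((1/2,\,2/3]\) & 2 & \(2\rho^2\)\\
\((2/3,\,0.792)\) & 2, 3 & \((T-1)\rho^2\log(T-2)/(T-3)\)\\
\([0.792,\,0.828]\) & 3 & \(2.746\,\rho^3\)\\
\((0.828,\,0.877)\) & 3, 4 & \((T-1)\rho^3\log(T-3)/(T-4)\)\\
\([0.877,\,0.890]\) & 4 & \(3.219\,\rho^4\)\\
\bottomrule
\end{tabular}
\caption{The wide limit, with \(T=1/(1-\rho)\). The first row is
Theorem~\ref{thm:threshold}. Decimals are rounded and are not used in any
proof.}
\label{tab:phases}
\end{table}

\paragraph{Why one comparator meets the bound.}
Read the embedding as the list of coefficients of a random polynomial on a
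sphere, with terms of degrees \(p\) and \(p+1\). The encoder uses \(U\) to
draw these Gaussian coefficients conditionally on the maximum lying in the
direction of \(Z\). That direction is uniform, so the output is exactly
Gaussian. For degree two, the polynomial is a random quadratic form whose top
eigenvector points at the scene. The height of the maximum controls the
alignment, and for the mixture \(\theta\) it matches the best admissible
certificate. A random projection then reduces the width from order
\(N^{p+1}\) to any \(M\gg N\). Appendix~\ref{app:wide} gives the proof.

\section{Optimal alignment hides the scene from noisy readouts}
The absence of degree one defeats linear probes, but a nonlinear decoder
might still succeed. For instance, a top eigenvector can be computed from a
matrix. To cover all decoders, let \(g\sim\gamma_M\) be independent readout
noise and define the Bayes explained variance
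\[
 R_\sigma^2(h)=\frac1N\,\E\bigl|\E[Z\mid H+\sigma g]\bigr|^2 .
\]
For \(\rho\le1/2\) and \(M>N\), every global optimum has
\(R_\sigma^2=1/(1+\sigma^2)\) by Theorem~\ref{thm:threshold}.

\begin{theorem}[No stable readout near the wide optimum]
\label{thm:readout}
Let \(\rho>1/2\). Let \(h\) be feasible in any dimensions, and put
\(\eps=v(\rho)-A(h)/N\). For every \(\sigma>0\),
\begin{equation}
 W_1/N\le C_\rho\,\eps,\qquad
 R_\sigma^2(h)\le C_\rho\,(1+\sigma^{-2})^{5/4}\,\eps^{1/8}.
 \label{eq:readout}
\end{equation}
Every \(L\)-Lipschitz probe \(\psi:\R^M\to\R^N\) of the clean embedding
satisfies
\begin{equation}
 \E|\psi(H)-Z|^2/N\ge1-2L\bigl(R_\sigma(h)+\sigma\bigr).
 \label{eq:probe}
\end{equation}
Consequently, along any sequence of global optima with \(N\to\infty\) and
\(M/N\to\infty\), we have \(R_\sigma^2\to0\) for each fixed \(\sigma>0\), and
probes with bounded Lipschitz constants have normalized error at least
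\(1-o(1)\).
\end{theorem}

\paragraph{Why the conclusion covers every decoder.}
Reveal \(H\) gradually as the endpoint of a Brownian motion. An early
segment cannot predict the conditional mean of the other view's embedding.
If it could, shifting \(H\) along the prediction would violate
\eqref{eq:master}. Now suppose that an early segment predicts \(Z\). At each
time, at most \(N\) directions drive that prediction. We swap the increments
in those directions with fresh noise and store the originals in \(N\) new
coordinates. The enlarged output is still Gaussian. The old coordinates lose
almost no alignment, by the first observation, and the new ones gain an
amount of order \(N\). This contradicts the width-independent bound of
Theorem~\ref{thm:wide}. Appendix~\ref{app:readout} gives the proof.

\section{Implications for width and view design}
Under whitening alone, an optimum with \(M\ge N\) spans the leading Hermite
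eigenfunctions, which include all of \(Z\). The failure found here therefore
comes from the part of the Gaussian constraint beyond second moments. If the
scene dimension is unknown, views with \(\rho\le1/2\) make every sufficiently
large width safe. With more similar views, a wide optimum aligns better than
any padded rotation and is much harder to decode.

These statements concern global and nearly global population optima over
measurable encoders. They do not predict where gradient descent on a
restricted architecture stops. At a fixed ratio \(M/N\) we have the bounds
\eqref{eq:lower} and \eqref{eq:finite}, but no exact value for
\(\rho>1/2\). We have not optimized the exponents in \eqref{eq:readout}.

\section{Conclusion}
LeJEPA's identifiability theorem extends to wider embeddings precisely when
the views have correlation at most one half. Beyond that point, the wide
optimum has the value and Hermite spectrum of an encoder that plants the
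scene as the ground state of a spin glass. Every encoder that approaches this
value loses the scene under arbitrarily small fixed readout noise.

\appendix
\section{Feasible couplings and two variants of the objective}
\label{app:variants}
Every coupling of \(\gamma_N\) and \(\gamma_M\) is the law of \((Z,h(Z,U))\)
for some measurable \(h\), since \(U\) can sample the conditional law. We
therefore identify feasible encoders with couplings. The set of couplings is
weakly compact. Each \(W_k\) is continuous on it by uniform integrability,
and \(\sum_kW_k\le M\). Hence \(A\) is continuous and attains its maximum.

Expanding \(\E|\rho^{k/2}y_k-\rho^{-k/2}\Phi_k|^2\ge0\), with \(y_0=0\),
gives a lower bound for each test function \(\Phi\) with Hermite components
\(\Phi_k\):
\begin{equation}
 A(h)\ge2\E\ip H{\Phi(Z)}-\|\Phi\|_\rho^2,\qquad
 \|\Phi\|_\rho^2=\sum_{k\ge0}\rho^{-k}\E|\Phi_k(Z)|^2 .
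 \label{eq:test}
\end{equation}
The function \(F_h(Z)=\E[H'\mid Z]=\sum_k\rho^ky_k(Z)\) satisfies, for every
admissible \((a,b)\),
\begin{equation}
 \E\ip H{F_h}=\|F_h\|_\rho^2=A(h),\qquad
 a\,\E|F_h|^2+b\,\E\|\nabla F_h\|_{\rm F}^2\le A(h).
 \label{eq:Fh}
\end{equation}
Here we used \(\E\|\nabla y_k\|_{\rm F}^2=kW_k\).

\paragraph{Encoders without nuisance.}
Let \(\mathsf G\) be the standard normal distribution function. Split
\(n\mathsf G(Z_1)\) into its integer part \(I\) and its fractional part. The
odd and even binary digits of the latter give independent uniforms
\(U_1,U_2\), independent of \((I,Z_2,\dots,Z_N)\). Obtain \(\widetilde Z\)
from \(Z\) by replacing \(Z_1\) with \(\mathsf G^{-1}((I+U_1)/n)\). Then
\((\widetilde Z,U_2)\) has the law of \((Z,U)\), and \(\widetilde Z\to Z\)
almost surely. So \(h(\widetilde Z,U_2)\) is an exactly Gaussian function of
\(Z\) alone, and its coupling with \(Z\) converges weakly to that of \(h\).
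The two problems have the same infimum. Every limit point of a minimizing
sequence without nuisance is a global optimum of \eqref{eq:problem}.

\paragraph{Soft penalties.}
Fix \(N,M\). Let \(D\ge0\) be a penalty on the output law such that
\(D(\gamma_M)=0\) and such that \(D\to0\) forces weak convergence to
\(\gamma_M\). Suppose \(h_\lambda\) minimizes \(\mathcal L+\lambda D\) up to
\(o(1)\) as \(\lambda\to\infty\). Comparison with an optimum of
\eqref{eq:problem} gives \(D\to0\) and
\(\limsup\mathcal L(h_\lambda)\le2M-2A^*_{N,M}\). The loss is the integral of
squared distance times the Mehler kernel against two independent copies of
\((Z,H)\), so it is weakly lower semicontinuous. Hence the joint laws are
tight and each limit point solves \eqref{eq:problem}.

With \(\varphi_\sigma\) the density of \(\sigma g\), we have
\(NR_\sigma^2=\int|\E Z\varphi_\sigma(x-H)|^2/\E\varphi_\sigma(x-H)\,dx\).
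Under weak convergence the integrand converges pointwise. So does its
majorant \(\E|Z|^2\varphi_\sigma(x-H)\), whose integral is always \(N\). Thus
\(R_\sigma^2\) converges along convergent subsequences, and
\(\limsup_\lambda R_\sigma^2(h_\lambda)\) obeys \eqref{eq:readout} with
\(\eps=v(\rho)-A^*_{N,M}/N\).

\section{Complete proof of the bound for the whole class}
\label{app:master}
The plan is to average the Gram kernel of \(F\) over rotations and compare
the result with a linear process. Concavity justifies the averaging.

\subsection{Concavity in the covariance}
On \(\R^n\) put
\[
 f(x)=\log\Bigl(1+\sum_ie^{x_i}\Bigr),\qquad \pi=\nabla f,\qquad
 C=\nabla^2f=\diag(\pi)-\pi\pi^\top\succ0 .
\]
Let \(G_\Sigma\sim\mathcal N(0,\Sigma)\).

\begin{lemma}
\label{lem:concave}
Let \(\nu\in\R^n\) have positive entries with sum less than one. Let \(\Xi\)
be independent of \(G_\Sigma\), with a possibly degenerate log-concave law.
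Then
\[
 \Psi(\nu,\Sigma)=\min_{V\in\R^n}\bigl\{\E f(G_\Sigma+\Xi+V)-\ip\nu V\bigr\}
\]
is continuous and concave in \(\Sigma\succeq0\).
\end{lemma}

\begin{proof}
The objective is coercive in \(V\), and its Hessian is positive definite.
Continuity in \(\Sigma\) holds because \(f\) is Lipschitz. It therefore
suffices to differentiate twice along \(\Sigma+tS\), with \(\Sigma\succ0\)
and \(S\) symmetric.

\emph{Step 1: the second derivative.}
The derivatives \(f_{ij},f_{ijk},f_{ijkl}\) are the cumulants of a random
vector \(e\) that equals the basis vector \(e_i\) with probability \(\pi_i\)
and is zero otherwise. Put \(\zeta_S=(S_{ii})_i-2S\pi\). Then
\((e-\pi)^\top S(e-\pi)\) differs from \(\ip{\zeta_S}e\) by a nonrandom
term. The formulas for third and fourth cumulants give
\begin{equation}
 \sum_{ij}S_{ij}f_{ijk}=(C\zeta_S)_k,\qquad
 \sum_{ijkl}S_{ij}S_{kl}f_{ijkl}=\zeta_S^\top C\zeta_S-2\tr(SCSC).
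 \label{eq:cumulants}
\end{equation}
Evaluate expectations at \(G_\Sigma+\Xi+V\) for the minimizing \(V\). This
vector has a positive smooth density \(e^{-\omega}\), and \(\omega\) is
convex because convolution preserves log-concavity. For vector fields define
\((\chi,\chi')=\E\,\chi^\top C\chi'\), with norm \(\|\cdot\|\).

Let \(u(t,V)\) denote the objective. Differentiating in \(t\) applies
\(\frac12\sum S_{ij}\partial_i\partial_j\) to \(f\). By the implicit function
theorem and \eqref{eq:cumulants},
\begin{equation}
 \Psi''=\min_{\lambda\in\R^n}
 \bigl(u_{tt}+2u_{tV}\lambda+\lambda^\top u_{VV}\lambda\bigr)
 =\frac14\Bigl(\min_{\lambda\in\R^n}\|\zeta_S+\lambda\|^2-2\E\tr(SCSC)\Bigr).
 \label{eq:second}
\end{equation}

\emph{Step 2: a Bochner inequality.}
Set \(\Gamma_j=C^{-1}\partial_jC-(\partial_j\omega)I\). The adjoint of
\(\partial_j\) is \(-(\partial_j+\Gamma_j)\). For
\(\psi\in C_c^\infty(\R^n;\R^n)\) write \(\psi_j=\partial_j\psi\) and
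\(\mathsf L\psi=-\sum_j(\partial_j+\Gamma_j)\psi_j\). Two integrations by
parts give
\[
 \|\mathsf L\psi\|^2=\sum_{jk}\|\partial_j\partial_k\psi\|^2
 -\sum_{jk}\bigl((\partial_k\Gamma_j)\psi_j,\psi_k\bigr).
\]
Moreover,
\[
 -C\,\partial_k\Gamma_j=(\partial_kC)C^{-1}(\partial_jC)
 -\partial_j\partial_kC+(\partial_j\partial_k\omega)C .
\]
Multiply by \(\psi_k^\top\) on the left and \(\psi_j\) on the right, and sum.
Let \(P\) be the symmetric part of the Jacobian \(\nabla\psi\). By
\eqref{eq:cumulants}, the first term gives \(\zeta_P^\top C\zeta_P\) and the
second gives \(-\zeta_P^\top C\zeta_P+2\tr(PCPC)\). The third is nonnegative
since \(\omega\) is convex. Therefore
\[
 \|\mathsf L\psi\|^2\ge2\E\tr(PCPC).
\]
Since \(\nabla\zeta_S=-2SC\), Cauchy--Schwarz now yields, for every constant
\(\lambda\),
\begin{equation}
 (\zeta_S+\lambda,\mathsf L\psi)=-2\E\tr(CSCP)
 \le\bigl(2\E\tr(SCSC)\bigr)^{1/2}\|\mathsf L\psi\| .
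 \label{eq:dual}
\end{equation}

\emph{Step 3: density.}
Suppose \(\|\chi\|<\infty\) and \(\chi\) is orthogonal to all
\(\mathsf L\psi\). Then \(\Delta\chi+\sum_j\Gamma_j\partial_j\chi=0\) in
distributions, so \(\chi\) is smooth by elliptic regularity. Testing against
\(\kappa^2\chi\), for a smooth compactly supported scalar \(\kappa\), gives
\(\sum_j\|\kappa\,\partial_j\chi\|^2\le4\sup|\nabla\kappa|^2\,\|\chi\|^2\).
Cutoffs increasing to one with vanishing gradients show that \(\chi\) is
constant. The fields \(\mathsf L\psi\) are thus dense in the orthogonal
complement of the constants. That complement contains the minimizing
\(\zeta_S+\lambda\) in \eqref{eq:second}. By \eqref{eq:dual} its squared norm
is at most \(2\E\tr(SCSC)\), so \(\Psi''\le0\).
\end{proof}

\begin{corollary}
\label{cor:concave}
For a probability vector \(\nu\) with positive entries, the function
\[
 \mathcal R(\Sigma)=\inf_V\Bigl\{\log\E\exp\max_i(G_{\Sigma,i}+V_i)-\ip\nu V\Bigr\}
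\]
is a pointwise limit of continuous concave functions of \(\Sigma\succeq0\).
\end{corollary}

\begin{proof}
Subtract the last coordinate from the others, and use that \(f(\beta x)/\beta\)
tends uniformly to \(\max(0,x_1,\dots,x_n)\) as \(\beta\to\infty\).
Lemma~\ref{lem:concave} then shows that
\(\inf_V\{\E\max_i(G_{\Sigma,i}+\Xi_i+V_i)-\ip\nu V\}\) is continuous and
concave for log-concave \(\Xi\).

Apply this to indices \((j,i)\) with \(j\le J\), weights \(\nu_i/J\), and
\(J\) independent copies \(G^j\) of \(G_\Sigma\). Let \(\Xi_{ji}=\Xi_j\) be
standard Gumbel variables, independent over \(j\). Their law is log-concave.
By convexity and symmetry in \(j\), we may restrict to \(V_{ji}=V_i\). Put
\(Y_j=\max_i(G^j_i+V_i)\). Given the \(Y_j\), the variable
\(\max_j(Y_j+\Xi_j)-\log\sum_je^{Y_j}\) is standard Gumbel. Hence
\[
 \inf_V\Bigl\{\E\log\Bigl(\frac1J\sum_{j\le J}e^{Y_j}\Bigr)-\ip\nu V\Bigr\}
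\]
is continuous and concave in \(\Sigma\). As \(J\to\infty\), the objective
converges for each \(V\) to the one defining \(\mathcal R\). This follows
from the law of large numbers, with uniform integrability because the
logarithm lies between the averages of \(Y_j\) and of \(e^{Y_j}\). We may
normalize \(\ip\nu V=0\). The objectives are then uniformly Lipschitz and at
least \(\max_iV_i\), so their infima converge.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:master}}
The substitution \((F,b)\mapsto(aF,b/a)\) reduces \eqref{eq:master} to
\(a=1\). By density we may take \(F\) to be a polynomial.

\emph{Step 1: passage to a sphere.}
Take \(n\) independent copies of \((Z,H)\) and concatenate them into
\((\mathbf Z,\mathbf H)\). Put \(d=nN\ge3\). The vector
\(X=\sqrt d\,\mathbf Z/|\mathbf Z|\) is uniform on the sphere \(\mathbb S\)
of radius \(\sqrt d\). For \(x=(x^1,\dots,x^n)\) define
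\[
 \mathbf F(x)=(F(x^1),\dots,F(x^n)),\qquad
 s=\E|\mathbf F(X)|^2,\qquad
 \ell=\frac{\E\|\nabla\mathbf F(X)\|_{\rm F}^2}{d-1}.
\]

\emph{Step 2: averaging over rotations.}
Partition \(\mathbb S\) into finitely many cells of positive masses \(\nu_i\)
and diameter at most \(\delta\). Choose a point \(x_i\) in each. For
\(Q\in O(d)\), let \(\Sigma_Q\) be the Gram matrix of the vectors
\(\mathbf F(Qx_i)\), and let \(I\) index the cell containing \(Q^{-1}X\).
Then \(I\sim\nu\) and \(|Qx_I-X|\le\delta\). For every \(V\), the
Donsker--Varadhan inequality gives
\begin{align*}
 \E\ip{\mathbf H}{\mathbf F(Qx_I)}+\ip\nu V
 &\le\E\max_i\bigl(\ip{\mathbf H}{\mathbf F(Qx_i)}+V_i\bigr)\\
 &\le n\KL(H)+\log\E\exp\max_i(G_{\Sigma_Q,i}+V_i).
\end{align*}
Minimize over \(V\), then average over Haar-distributed \(Q\). With
\(\bar\Sigma=\E_Q\Sigma_Q\), Corollary~\ref{cor:concave} and Jensen's
inequality give
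\begin{equation}
 \E\ip{\mathbf H}{\mathbf F(X)}-n\KL(H)-O(\delta)
 \le\mathcal R(\bar\Sigma)\le\log\E\exp\max_iG_{\bar\Sigma,i}.
 \label{eq:averaged}
\end{equation}

The diagonal entries of \(\bar\Sigma\) equal \(s\). To bound its increments,
let \(s_k\) be the mean square of the degree-\(k\) spherical harmonic
component of \(\mathbf F\). Let \(P_k\) be the zonal Gegenbauer polynomial
with \(P_k(1)=1\). Its derivative is again a Gegenbauer polynomial, so
\(|P_k'|\le P_k'(1)=k(k+d-2)/(d-1)\) on \([-1,1]\). The spherical Dirichlet
energy \(\sum_ks_kk(k+d-2)/d\) is at most \((d-1)\ell\). For
\(q=\ip x{x'}/d\), the addition formula therefore gives
\begin{equation}
 \E_Q|\mathbf F(Qx)-\mathbf F(Qx')|^2=2\sum_ks_k\bigl(1-P_k(q)\bigr)
 \le2(1-q)d\ell=\ell|x-x'|^2 .
 \label{eq:increments}
\end{equation}

\emph{Step 3: comparison with a linear process.}
This step is the comparison of \cite{mourtada}. Put \(u_i=\sqrt\ell\,x_i\)
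and \(S=(\ip{u_i}{u_j})_{ij}-\bar\Sigma\). Let \(Y^t\) be Gaussian with
covariance \(\bar\Sigma+tS\), each coordinate having mean equal to minus half
its variance. For \(\beta>1\) set
\(E_\beta(y)=(\sum_ie^{\beta y_i})^{1/\beta}\) and
\(\pi_i=e^{\beta y_i}/\sum_je^{\beta y_j}\). Gaussian interpolation and
\eqref{eq:increments} give
\[
 \frac d{dt}\E E_\beta(Y^t)=\frac{\beta-1}4\,
 \E\Bigl[E_\beta(Y^t)\sum_{ij}\pi_i\pi_j(S_{ii}+S_{jj}-2S_{ij})\Bigr]\ge0 .
\]
Let \(\beta\to\infty\) and take \(g\sim\gamma_d\). Using
\(\ip gu-|u|^2/2\le|g|^2/(2(1+b))+b|u|^2/2\), we obtain
\[
 e^{-s/2}\,\E\exp\max_iG_{\bar\Sigma,i}
 \le\E\exp\max_i\bigl(\ip g{u_i}-|u_i|^2/2\bigr)
 \le e^{b\ell d/2}(1+1/b)^{d/2}.
\]

\emph{Step 4: limits.}
Insert this in \eqref{eq:averaged}, let \(\delta\to0\), and multiply by
\(2/n\):
\[
 2\E\ip{H^1}{F(X^1)}-2\KL(H)\le\E|F(X^1)|^2
 +\frac{bd}{d-1}\E\|\nabla F(X^1)\|_{\rm F}^2+N\log(1+1/b).
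\]
As \(n\to\infty\), the block \(X^1\) tends to \(Z^1\) almost surely, with
bounded moments of every order. This proves \eqref{eq:master}. The choice
\(F=\sum_ky_k/(a+kb)\) gives \eqref{eq:budget} for \(a>0\), and monotone
convergence gives \(a=0\). \qed

\subsection{A refinement at finite width}
Let \((a,b)\) be admissible with \(a>0\). Apply \eqref{eq:master} to
\(\sqrt x\,H\) and \(\sqrt x\,F_h\). Since
\(\KL(\sqrt x\,H)=\frac M2(x-1-\log x)\), equation \eqref{eq:Fh} gives
\(xA(h)\le Nc(a,b)+\frac Ma(x-1-\log x)\). Taking \(x=(1+a/b)^{N/M}\) yields
\begin{equation}
 A^*_{N,M}\le\frac Ma\Bigl(1-(1+a/b)^{-N/M}\Bigr).
 \label{eq:finite}
\end{equation}
The pair \((1,\rho^{-1}-1)\) is admissible by Bernoulli's inequality. It
gives the rate--distortion bound \(\mathcal L\ge2M(1-\rho)^{N/M}\), which
already exceeds \(M(1-\rho^2)^{N/M}\) for all \(M>N\).

\section{Complete threshold proof}
\label{app:threshold}
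Suppose \(\rho\le1/2\). Then \(\rho^k\le\rho/k\) for all \(k\), strictly for
\(k\ge3\). By \eqref{eq:budget},
\[
 A(h)\le\rho\sum_kW_k/k\le\rho N .
\]
Padded rotations attain this value. At any optimum, \(W_k=0\) for \(k\ge3\),
so each coordinate \(y\) of \(\E[H\mid Z]\) is a polynomial of degree at most
two. Jensen's inequality gives \(\E e^{ty}\le e^{t^2/2}\) for all real \(t\),
which rules out a quadratic part. Hence \(W_1=N\). The matrix
\(B=\E ZH^\top\) satisfies \(\E|Z-BH|^2=N-\|B\|_{\rm F}^2=N-W_1=0\). The
optimum is therefore a padded rotation.

Suppose \(\rho>1/2\). On \(\R^2\) consider the vector field
\(\vartheta(z,u)=(zu,\,1-z^2)\). Both \(\operatorname{div}\vartheta\) and
\(\ip{(z,u)}\vartheta\) equal \(u\). The radius thus changes at speed at most
one, and the flow is complete and preserves \(\gamma_2\). Apply it for time
\(t\) to \(z=Z_1\) and a padding coordinate \(u\), leaving the other
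coordinates of \((Z,Y)\) fixed. The result is feasible. The radius bound
justifies Taylor expansion in \(L^2\), so the two changed outputs are
\[
 h_1=z+tzu+O_{L^2}(t^2),\qquad h_2=u+t(1-z^2)+O_{L^2}(t^2).
\]
Since \(\E h_1^2=1\),
\[
 \E h_1z=1-\tfrac12\E(h_1-z)^2=1-\tfrac12t^2+O(t^3),\qquad
 \E\Bigl[h_2\,\frac{z^2-1}{\sqrt2}\Bigr]=-\sqrt2\,t+O(t^2).
\]
All terms in \eqref{eq:A} are nonnegative, so
\(A\ge\rho N+(2\rho^2-\rho)t^2+O(t^3)\). For small \(t>0\) this exceeds the
common value \(\rho N\) of all padded rotations. \qed

\section{Complete wide-limit proof}
\label{app:wide}
Fix \(\rho>1/2\) and use the notation of Section~\ref{sec:wide}.

\subsection{The certificate and the mixture}
For \(a=rb\) let \(\phi(q)=b+a(1-q)\), and define \(\eta\) by
\(\eta''=\phi^{-2}\) and \(\eta(0)=\eta'(0)=0\). With \(x=r/(1+r)\),
\begin{equation}
 \eta(q)=\frac1{(a+b)^2}\sum_{k\ge2}\frac{x^{k-2}}k\,q^k,\qquad
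 \eta(1)=-\partial_ac(a,b),\qquad \eta'(1)=-\partial_bc(a,b).
 \label{eq:eta}
\end{equation}
Direct integration gives \(\eta'(1)/\eta(1)=\bar k(r)\). Thus \(\bar k(r)\)
is the mean of \(k\) under the weights \(x^{k-2}/k\). It increases strictly
from \(2\) to \(\infty\), as claimed in Section~\ref{sec:wide}.

Now choose
\[
 b=\frac1{(r+p)\rho^p},\qquad a=rb,\qquad\text{so that }c(a,b)=v(\rho).
\]
The sequence \((r+k)\rho^k\) rises, stays level, or falls from \(k\) to
\(k+1\) according as \(r+k+1\) is less than, equal to, or greater than \(T\).
By \eqref{eq:phase}, \(r+p\le T\le r+p+1\), with equality on the right
whenever \(\theta_{p+1}>0\). The sequence is therefore maximal at \(k=p\), so
\((a,b)\) is admissible. This proves \(A(h)\le Nv(\rho)\).

Call \(k\) \emph{active} if \(a+kb=\rho^{-k}\). There are at most two active
degrees, and they include the support of \(\theta\). Degree one is inactive
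because \(T>r+2\).

Define \(c_k=\eta(1)\theta_k\) and \(\xi(q)=c_pq^p+c_{p+1}q^{p+1}\). Then
\(\xi(1)=\eta(1)\) and \(\xi'(1)=\eta'(1)\). Consequently
\begin{equation}
 \xi(1/\rho)=a\xi(1)+b\xi'(1)=\int_0^1\eta''\phi\,dq=v(\rho).
 \label{eq:cost}
\end{equation}
We also have \(\eta\ge\xi\) on \([0,1]\). To see this, let \(d_k\) be the
coefficients of \(\eta-\xi\). They satisfy \(\sum d_k=\sum kd_k=0\), and
\(d_k\ge0\) outside \(\{p,p+1\}\). Given \(0<q<1\), let \(l\) be the affine
function that agrees with the convex function \(k\mapsto q^k\) at \(p\) and
\(p+1\). Then \(\eta(q)-\xi(q)=\sum_kd_k(q^k-l(k))\ge0\).

\subsection{The ground-state energy}
We use the following result \cite[Theorem 1]{chensen}. Let
\(\xi(q)=\sum_{k\ge2}c_kq^k\) be a nonzero polynomial with nonnegative
coefficients. Let \(\mathcal H\) be the centered Gaussian process on the
sphere \(\mathbb S\subset\R^N\) of radius \(\sqrt N\) with covariance
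\(N\xi(\ip x{x'}/N)\). Then
\[
 \lim_{N\to\infty}\frac1N\E\max_{\mathbb S}\mathcal H
 =\min_{\tilde\phi}\frac12\int_0^1
 \Bigl(\xi''\tilde\phi+\frac1{\tilde\phi}\Bigr)dq .
\]
The minimum is over \(\tilde\phi(q)=\tilde\phi(0)-\int_0^q\alpha\) with
\(\tilde\phi(1)>0\), where \(\alpha\) is nonnegative, nondecreasing, and
right-continuous on \([0,1)\).

For our \(\xi\), the inequality
\(1/\tilde\phi\ge2/\phi-\tilde\phi/\phi^2\) bounds the integral below by
\(2v(\rho)+\int(\xi''-\eta'')\tilde\phi\). Integration by parts and Fubini's
theorem give
\[
 \int_0^1(\xi''-\eta'')\tilde\phi\,dq=\int_0^1(\xi'-\eta')\alpha\,dq
 =\int_{[0,1)}(\eta-\xi)\,d\alpha\ge0,
\]
where \(d\alpha\) is the measure with distribution function \(\alpha\). Hence
\begin{equation}
 \E\max_{\mathbb S}\mathcal H\ge Nv(\rho)-o(N).
 \label{eq:gs}
\end{equation}

\subsection{The encoder}
Put \(F^{(k)}(x)=\sqrt{c_k}\,N^{(1-k)/2}x^{\otimes k}\) and
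\(F=(F^{(p)},F^{(p+1)})\), with values in \(\R^D\), \(D=N^p+N^{p+1}\). Then
\(\mathcal H=\ip GF\) for \(G\sim\gamma_D\). Let \(\Lambda\) have the law of
\(|Z|/\sqrt N\), and define \(\widetilde F=(F^{(k)}/\E\Lambda^k)_{k=p,p+1}\)
on \(\R^N\). The block \(F^{(k)}\) has Hermite degree at most \(k\). By
\eqref{eq:cost},
\[
 \|\widetilde F\|_\rho^2\le N\sum_kc_k\rho^{-k}
 \frac{\E\Lambda^{2k}}{(\E\Lambda^k)^2}=Nv(\rho)+o(N).
\]

\emph{Step 1: projection to width \(M\).}
Let \(\Pi\) be an \(M\times D\) matrix with independent
\(\mathcal N(0,1/M)\) entries. Let \(\mathcal S\) be the set of normalized
nonzero differences \(F(x)-F(x')\). Each lies in
\(E^{\otimes p}\oplus E^{\otimes(p+1)}\) for a plane \(E\) containing \(x\)
and \(x'\). It is therefore a combination of \(2^p+2^{p+1}\) unit rank-one
tensors, with coefficients of size at most one. A net of size
\(e^{C_\rho N}\) for such tensors gives
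\(\E\sup_{u\in\mathcal S}\ip Gu\le C_\rho\sqrt N\).

Gordon's inequality \cite{gordon} states that, for a set of unit vectors,
\[
 \E\inf_{u\in\mathcal S}|\sqrt M\,\Pi u|
 \ge\E|g|-\E\sup_{u\in\mathcal S}\ip Gu,\qquad g\sim\gamma_M .
\]
Here \(\E|g|\ge\sqrt M-1\), and the infimum has variance at most one by the
Gaussian Poincar\'e inequality. Also, \(\|\Pi\widetilde F\|_\rho^2\) is an
average of \(M\) independent nonnegative Gaussian quadratic forms. It has
mean \(\|\widetilde F\|_\rho^2\) and variance at most
\(2\|\widetilde F\|_\rho^4/M\). By Chebyshev's inequality, each of the
following has probability at least \(3/4\):
\begin{equation}
 \lambda:=\inf_{u\in\mathcal S}|\Pi u|\ge1-C_\rho\sqrt{N/M},\qquad
 \|\Pi\widetilde F\|_\rho^2\le(1+3/\sqrt M)\|\widetilde F\|_\rho^2 .
 \label{eq:projection}
\end{equation}
Fix a matrix satisfying both.

\emph{Step 2: an exactly Gaussian output.}
For a continuous map \(\Phi\) from \(\mathbb S\) to a Euclidean space, let
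\(\mathcal F(\Phi)\) be the maximum of \(\E\ip g{\Phi(X)}\) over couplings of
a standard Gaussian \(g\) and a uniform \(X\in\mathbb S\). Kantorovich
duality for the continuous cost \(|g-\Phi(x)|^2/2\)
\cite[Theorem 5.10]{villani} gives
\[
 \mathcal F(\Phi)=\inf_{V\text{ continuous}}
 \Bigl\{\E\max_{x\in\mathbb S}\bigl(\ip g{\Phi(x)}+V(x)\bigr)-\E V(X)\Bigr\}.
\]
For \(\Phi=F\), the objective is convex and rotation invariant in \(V\). So
\(V=0\) is optimal, and \(\mathcal F(F)=\E\max\mathcal H\).

The Sudakov--Fernique inequality says that, between two Gaussian processes
with equal means, the one with larger increment variances has the larger
expected maximum \cite{sf}. The increments of \(\Pi F\) dominate those of
\(\lambda F\). Applying the inequality for each \(V\) gives
\(\mathcal F(\Pi F)\ge\lambda\,\E\max\mathcal H\).

Let \((H,X)\) attain \(\mathcal F(\Pi F)\). Set \(Z=\Lambda X\), with
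\(\Lambda\) independent of \((H,X)\). Then \(Z\sim\gamma_N\) and
\(H\sim\gamma_M\), so this coupling is a feasible encoder. Homogeneity of the
blocks gives \(\E\ip H{\Pi\widetilde F(Z)}=\mathcal F(\Pi F)\). By
\eqref{eq:test}, \eqref{eq:gs}, and \eqref{eq:projection},
\[
 A(h)\ge2\lambda\,\E\max\mathcal H-\|\Pi\widetilde F\|_\rho^2
 \ge N\bigl(v(\rho)-C_\rho\sqrt{N/M}-o(1)\bigr).
\]
This proves \eqref{eq:lower}.

\subsection{The spectrum of every nearly optimal encoder}
Put \(\eps=v(\rho)-A(h)/N\). Subtracting \eqref{eq:A} from \eqref{eq:budget}
gives
\[
 \sum_k\Bigl(\frac1{a+kb}-\rho^k\Bigr)W_k\le N\eps .
\]
For inactive \(k\), the coefficient is positive and asymptotic to \(1/(kb)\).
Therefore
\begin{equation}
 \sum_{k\text{ inactive}}W_k/k\le C_\rho N\eps .
 \label{eq:inactive}
\end{equation}
Suppose \(\eps\to0\). The ratios \(W_k/N\) on the active degrees are bounded,
so let \((\tilde w_k)\) be any limit point. By \eqref{eq:budget},
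\[
 c(a',b')-\sum_{k\text{ active}}\frac{\tilde w_k}{a'+kb'}\ge0
 \qquad(a'\ge0,\ b'>0),
\]
and \eqref{eq:inactive} gives equality at \((a,b)\). Differentiate there and
use \eqref{eq:eta}:
\[
 \sum_kk\,\tilde w_k\rho^{2k}=\eta'(1),\qquad
 \sum_k\tilde w_k\rho^{2k}\ge\eta(1).
\]
The second relation is an equality if \(a>0\). It is also an equality if
\(a=0\), because then \(\eta'(1)=2\eta(1)\) and all active degrees are at
least two. These two equations determine the at most two unknowns, and
\(\tilde w_k=c_k\rho^{-2k}\) solves them. By \eqref{eq:cost} this equals
\(w_k(\rho)\). Together with \eqref{eq:inactive}, this completes the proof of
Theorem~\ref{thm:wide}. \qed

\section{Complete readout proof}
\label{app:readout}
\subsection{Correlation with a Gaussian requires a large Jacobian}
The argument below follows the pattern of Brownian proofs of Gaussian
isoperimetry \cite{bm}. Write \(\|\cdot\|_*\) for the nuclear norm.

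\begin{lemma}
\label{lem:nuclear}
For any coupling of \(X\sim\gamma_M\) and \(Z\sim\gamma_N\), and any
\(m\in W^{1,2}(\gamma_M;\R^N)\),
\[
 \E\ip Z{m(X)}\le\E\|\nabla m(X)\|_* .
\]
\end{lemma}

\begin{proof}
For a law \(\mu\) on \(\R^N\), let \(\mathcal M(\mu)\) be the largest
expected inner product over couplings of \(\mu\) and \(\gamma_N\). It is
translation invariant, homogeneous under dilation, and \(\sqrt N\)-Lipschitz
for the quadratic Wasserstein distance. For a matrix \(J\), we have
\(\mathcal M(\mathcal N(0,JJ^\top))=\|J\|_*\).

Let \(B\) be a Brownian motion in \(\R^M\). Let \(\mu_t\) be the law of
\(m(B_1)\) given \(B_t\), and put \(Y=(B_1-B_t)/\sqrt{1-t}\). We claim that
for all \(m\in L^2(\gamma_M;\R^N)\) and \(t<1\),
\begin{equation}
 \E\,\mathcal M(\mu_t)\ge\sqrt{1-t}\,\mathcal M(\mu_0).
 \label{eq:decay}
\end{equation}
This suffices. For polynomial \(m\),
\[
 m(B_1)=m(B_t)+\sqrt{1-t}\,\nabla m(B_t)Y+O_{L^2}(1-t).
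\]
Dividing \eqref{eq:decay} by \(\sqrt{1-t}\) and letting \(t\to1\) gives
\(\mathcal M(\mu_0)\le\E\|\nabla m(B_1)\|_*\). Density extends this to
\(W^{1,2}\).

By approximation and translation, it is enough to prove \eqref{eq:decay} when
\(m\) takes finitely many values \(v_0=0,v_1,\dots,v_n\), each with positive
probability. Let \(e\in\R^n\) equal \(e_i\) when \(m(B_1)=v_i\), with
\(e_0=0\). The posterior \(\nu_t=\E[e\mid B_t]\) stays in the open simplex
for \(t<1\), and
\[
 d\nu_t=D_t\,dB_t,\qquad D_t=(1-t)^{-1/2}\,\E[eY^\top\mid B_t].
\]
Use \(\Psi\) from Lemma~\ref{lem:concave} with \(\Xi=0\) and
\(\Sigma=\beta^2(\ip{v_i}{v_j})_{i,j\ge1}\). Write
\(\Psi_t=\Psi(\nu_t,\Sigma)\) and \(l=\log(n+1)\). Kantorovich duality gives
\begin{equation}
 \beta\mathcal M(\mu_t)\le\Psi_t\le\beta\mathcal M(\mu_t)+l .
 \label{eq:soft}
\end{equation}

Let \(V\) be the minimizer defining \(\Psi_t\), and let
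\(\bar C=\E_G\,C(G_\Sigma+V)\). Then \(\E_G\,\pi(G_\Sigma+V)=\nu_t\), and the
Hessian of \(\Psi\) in \(\nu\) is \(-\bar C^{-1}\). The bound
\(f(x)\le\ip{\pi(x)}x+l\) and Gaussian integration by parts give
\(\Psi_t\le\tr(\bar C\Sigma)+l\). For any \(n\times M\) matrix \(\Theta\),
\[
 \sqrt{1-t}\,\tr(\Theta D_t^\top)=\E[\ip e{\Theta Y}\mid B_t]
 \le\Psi(\nu_t,\Theta\Theta^\top)
 \le\Psi_t+\tfrac12\tr\bigl(\bar C(\Theta\Theta^\top-\Sigma)\bigr).
\]
The first inequality uses \(\ip ex\le f(x)\). The second is the tangent bound
from concavity, with the directional derivative bounded above by holding
\(V\) fixed. Choosing \(\Theta=\sqrt{1-t}\,\bar C^{-1}D_t\) yields
\[
 (1-t)\tr(D_t^\top\bar C^{-1}D_t)\le2\Psi_t-\tr(\bar C\Sigma)\le\Psi_t+l .
\]
By It\^o's formula, the drift of \(\Psi_t\) is at least
\(-(\Psi_t+l)/(2(1-t))\). Hence \((\Psi_t+l)/\sqrt{1-t}\) is a local
submartingale. It is bounded on compact subintervals of \([0,1)\), since
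\(0\le\Psi_t\le\E f(G_\Sigma)\). Thus
\(\E(\Psi_t+l)\ge\sqrt{1-t}\,(\Psi_0+l)\). Divide by \(\beta\), let
\(\beta\to\infty\), and use \eqref{eq:soft} to obtain \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:readout}}
The bound on \(W_1\) follows from \eqref{eq:inactive}. For the rest, let
\(B_t\) be \(tH\) plus a Brownian bridge independent of \((Z,H)\). Then \(B\)
is a Brownian motion with \(B_1=H\). The conditional law of \(Z\) given the
path up to time \(t\) depends only on \(B_t\). Put
\[
 \tau=\frac1{1+\sigma^2},\qquad s=\frac{1-\tau}2,\qquad t_1=\tau+s=1-s .
\]
The pairs \((Z,B_\tau/\tau)\) and \((Z,H+\sigma g)\) have the same law. With
\(m_t(B_t)=\E[Z\mid B_t]\), we thus have
\(NR_\sigma^2=\E|m_\tau(B_\tau)|^2\).

\emph{Step 1: a shift.}
Let \(\bar F=\E[F_h(Z)\mid B_{t_1}]\), and let \((a',b')\) be admissible with
\(a'>0\). Given \(B_{t_1}\), the vector \(H\) is Gaussian with covariance
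\(sI\). The chain rule and data processing give
\[
 \KL(H+a's\bar F)\le\tfrac12a'^2s\,\E|\bar F|^2 .
\]
Apply \eqref{eq:master} to \(H+a's\bar F\) and \(F_h\). Using \eqref{eq:Fh}
and \(\E\ip{\bar F}{F_h}=\E|\bar F|^2\), we get
\begin{equation}
 A(h)+a's\,\E|\bar F|^2\le Nc(a',b').
 \label{eq:shift}
\end{equation}
Let \((a,b)\) be the certificate of Appendix~\ref{app:wide}. If \(a>0\), take
\((a',b')=(a,b)\) to get \(\E|\bar F|^2\le N\eps/(as)\).

If \(a=0\), then \(b=1/(2\rho^2)<1/\rho\). The pair \((\delta,b-\delta/2)\)
is admissible for \(0<\delta\le\delta_0:=\min\{b,\,2(1/\rho-b)\}\), and
\[
 c(\delta,b-\delta/2)=\int_0^1\frac{dq}{b+\delta(q-1/2)}
 \le v(\rho)+C_\rho\delta^2 .
\]
Use \eqref{eq:shift} with \(\delta=\delta_0\sqrt{\eps/v(\rho)}\), or let
\(\delta\to0\) if \(\eps=0\). Since \(\eps\le v(\rho)\), both cases give
\begin{equation}
 \E|\bar F|^2\le C_\rho N\sqrt\eps/s .
 \label{eq:chaos}
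\end{equation}

\emph{Step 2: a swap.}
The martingale \(m_t(B_t)\) has differential \(J_t\,dB_t\), where
\(J_t=\nabla m_t(B_t)\in\R^{N\times M}\). For \(t<1\), the function
\(x\mapsto m_t(\sqrt t\,x)\) is an Ornstein--Uhlenbeck smoothing of
\(m_1\in L^2\), so it belongs to \(W^{1,2}\). For \(\tau\le t\le t_1\),
Lemma~\ref{lem:nuclear} gives
\begin{equation}
 NR_\sigma^2\le\E|m_t(B_t)|^2=\E\ip Z{m_t(B_t)}\le\E\|J_t\|_* .
 \label{eq:jacobian}
\end{equation}
For \(t\le t_1\), let \(P_t\) be the partial isometry in the polar
decomposition of \(J_t\), so that \(\tr(P_tJ_t^\top)=\|J_t\|_*\). Put
\(P_t=0\) for \(t>t_1\). Take a Brownian motion \(B'\) in \(\R^N\)
independent of \((Z,B)\), and define
\[
 \begin{pmatrix}\widetilde H\\ K\end{pmatrix}
 =\int_0^1
 \begin{pmatrix}I-P_t^\top P_t&P_t^\top\\ P_t&I-P_tP_t^\top\end{pmatrix}
 \begin{pmatrix}dB_t\\ dB'_t\end{pmatrix}.
\]
The matrix is orthogonal and predictable. By L\'evy's characterization,
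\((\widetilde H,K)\sim\gamma_{M+N}\). Its coupling with \(Z\) is a feasible
encoder. Alignment adds over output coordinates, so
Theorem~\ref{thm:wide} gives
\begin{equation}
 A(\widetilde H)+A(K)\le Nv(\rho)=A(h)+N\eps .
 \label{eq:enlarged}
\end{equation}

\emph{Step 3: the loss and the gain.}
The integrals against \(B'\) have mean zero given \((Z,B)\). Since \(P_t\)
has rank at most \(N\), the It\^o isometry gives
\[
 \E\ip{H-\widetilde H}{F_h(Z)}
 =\E\Bigl\langle\int_0^{t_1}P_t^\top P_t\,dB_t,\ \bar F\Bigr\rangle
 \le\bigl(N\,\E|\bar F|^2\bigr)^{1/2}.
\]
By \eqref{eq:test}, \eqref{eq:Fh}, and \eqref{eq:chaos}, it follows that
\[
 A(\widetilde H)\ge A(h)-C_\rho N\eps^{1/4}s^{-1/2}.
\]
Similarly, \eqref{eq:jacobian} gives
\(\E\ip KZ=\int_0^{t_1}\E\|J_t\|_*\,dt\ge sNR_\sigma^2\). The degree-one term
of \(A(K)\) then yields
\[
 A(K)\ge\rho\,\|\E KZ^\top\|_{\rm F}^2\ge\rho\,(\E\ip KZ)^2/N
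 \ge\rho s^2NR_\sigma^4 .
\]
Substituting both bounds in \eqref{eq:enlarged}, and using
\(\eps\le v(\rho)\) and \(s\le1\), gives
\(R_\sigma^4\le C_\rho\eps^{1/4}s^{-5/2}\). Since \(1/s=2(1+\sigma^{-2})\),
this is \eqref{eq:readout}.

\emph{Step 4: clean probes.}
An \(L\)-Lipschitz map into \(\R^N\) has \(\|\nabla\psi\|_{\rm F}^2\le L^2N\)
almost everywhere. Let \(\bar\psi=\E[\psi(H)\mid B_\tau]\). The Gaussian
Poincar\'e inequality gives
\[
 \E|\bar\psi-\E\bar\psi|^2\le L^2N,\qquad
 \E|\psi(H)-\bar\psi|^2\le(1-\tau)L^2N\le\sigma^2L^2N .
\]
Therefore
\[
 \E\ip{\psi(H)}Z=\E\ip{\bar\psi-\E\bar\psi}{m_\tau(B_\tau)}
 +\E\ip{\psi(H)-\bar\psi}Z\le LN(R_\sigma+\sigma),
\]
which proves \eqref{eq:probe}. For global optima in the wide limit,
\(\eps\to0\) by \eqref{eq:lower}. The last assertions of the theorem follow
by taking that limit first and then letting \(\sigma\to0\) in
\eqref{eq:probe}. \qed

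\end{document}
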